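# OPTIMAL RATES OF RELATIVE REGRESSION PREDICTORS WHEN THE REGRESSION FUNCTION MAY VANISH

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the minimax rate of the excess squared relative prediction error for a periodic $C^2$ relative regression function that may vanish or change sign. The design density is bounded above and below. The response satisfies $E(Y^{-4}|T)\le B\,E(Y^{-1}|T)^4$ and $E|Y|^{-\alpha}\le A$, with $B>1$ and $A$ large enough. In dimension $d$ the rate is
$$n^{-4/(d+4)}+(\log n/n)^{2\alpha/d}+\mathbb 1_{\{\alpha<1\}}(\log n/n)^{2/(d+1)}.$$
The lower bound holds in probability for all predictors. A recursive predictor attains it almost completely, without knowing $\alpha$. In dimension one, the square $(\log n/n)^{4/5}$ of the pointwise rate of Lessak, Mezhoud and Mohdeb is therefore attainable for prediction exactly when $\alpha\ge2/5$.

2020 *Mathematics Subject Classification.* Primary 62G08; Secondary 62C20.

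*Key words and phrases.* Relative regression, recursive predictor, minimax lower bound, almost complete convergence.

## 1. Introduction

Relative regression measures a forecast error against the size of the response. Its most demanding regions are those where the response is small. We study how much these regions cost.

Let $(T_i,Y_i)_{i\ge1}$ be independent copies of $(T,Y)$, with $Y\ne0$ almost surely, and put $r_j(t)=E(Y^{-j}|T=t)$. Park and Stefanski [13] showed that the mean squared relative error is minimized by $r=r_1/r_2$. The excess prediction error of a function $g$ is
$$\mathcal E(g)=E\Big(\frac{Y-g(T)}Y\Big)^2-E\Big(\frac{Y-r(T)}Y\Big)^2 .$$
When $g$ depends on the sample, these expectations concern a new observation only.

Jones et al. [9] introduced kernel and local linear estimators of $r$. Functional and censored versions appear in [6] and [3]. Using the weights of Amiri [1], Lessak, Mezhoud and Mohdeb [11] proposed the recursive estimator
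$$\widehat r_n^{\,l}(t)=\frac{\sum_{i\le n}h_i^{-l}Y_i^{-1}K((t-T_i)/h_i)}{\sum_{i\le n}h_i^{-l}Y_i^{-2}K((t-T_i)/h_i)},\qquad l\in[0,1].\tag{1.1}$$
They give the almost complete (a.co.) rate $(\log n/n)^{2/5}$ at a fixed point and compare it with Stone's rate [15]. They then assess (1.1) by its relative prediction error, on examples whose curves have simple and double zeros. This raises the question of how far the pointwise rate extends to $\mathcal E$.

The closest results that we know do not answer it. Consistency for the absolute percentage error is proved in [7] for responses bounded away from zero. The minimax theory of multiplicative regression in [4] assumes a regression function bounded away from zero. Patschkowski and Rohde [14] obtain pointwise rates that improve where a density is small, under absolute loss.

Near a zero of $r$, a small absolute error can make $\mathcal E$ infinite. Our predictor therefore returns $0$ wherever it cannot determine $r$ within a factor of two.

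Let $T\in[0,1)^d$. For each dyadic side length $h$, distribute the indices $i>h^{-d}$ cyclically among $m_h=40(d+4)\log_2(1/h)+1$ blocks. For a dyadic cube $Q$ of side $h$ and centre $x_Q$, put
$$\phi(t)=\big(1,(t-x_Q)/h\big)\in\mathbb R^{d+1},\qquad S_i=\max(|Y_i|,h^2).$$
For each block $b$, start from $G_b=\mathrm{Id}$, $V_b=0$ and $N_b=0$. When an observation of that block falls in $Q$, update
$$G_b\leftarrow G_b+\frac{\phi(T_i)\phi(T_i)^\top}{S_i^2},\qquad V_b\leftarrow V_b+\frac{Y_i\phi(T_i)}{S_i^2},\qquad N_b\leftarrow N_b+\frac{h^4}{S_i^2}.\tag{1.2}$$
For $t\in Q$ and a constant $\kappa$, define
$$p_b=\phi^\top G_b^{-1}V_b,\qquad w_b=\kappa\Big(h^2+\sqrt{(1+N_b)\,\phi^\top G_b^{-1}\phi}\Big),$$
$$I_Q=\big[\operatorname{median}_b(p_b-w_b),\ \operatorname{median}_b(p_b+w_b)\big],\qquad \bar p_Q=\phi^\top\Big(\sum_bG_b\Big)^{-1}\sum_bV_b .$$

At time $n$, call $Q$ *admissible* if $(2/n)^{1/d}\le h\le u$, where $u=n^{-1/(2d+8)}$. Let $I(t)$ be the intersection of the $I_Q(t)$ over admissible cubes containing $t$. Let $W(t)$ be its length and $a(t)$ its distance from $0$. The predictor $\widetilde r_n$ is defined as follows.

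- If $I(t)$ is empty or $W(t)\ge a(t)$, then $\widetilde r_n(t)=0$.
- Otherwise, let $Q(t)$ be the admissible cube containing $t$ whose side is closest to $(a(t)^2/n)^{1/(d+4)}$ on the logarithmic scale. Then $\widetilde r_n(t)$ is the projection of $\bar p_{Q(t)}(t)$ onto $I(t)$.

Prediction at a given point requires $O(\log^2n)$ stored numbers and $O(\log n)$ operations per update. The intersection of confidence intervals comes from [8], and the median over blocks from [12].

Section 2 proves a lower bound for all predictors and shows that $\widetilde r_n$ attains it. Section 3 compares $\widetilde r_n$ with (1.1) on explicit models.

## 2. Main results

We identify $[0,1)^d$ with the torus and fix $\alpha,A,L>0$, $F\ge1$ and $B>1$. The assumptions are the following.

- **[H1]** $T$ has a density $f$ with $1/F\le f\le F$.
- **[H2]** $r_4\le Br_1^4<\infty$ almost everywhere.
- **[H3]** $r$ has a periodic $C^2$ version with $|r|,|\nabla r|,\|\nabla^2r\|\le L$.
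- **[H4]** $E|Y|^{-\alpha}\le A$.

Let $\mathcal P_\alpha$ be the class of these laws, and $\mathcal P_\alpha^+$ its subclass with $Y>0$. The letter $\mathcal P$ denotes either class.

**Remark 2.1.**
- No continuity of $f$, $r_1$ or $r_2$ is required. No positive moment of $Y$ is required, so large aberrant values are allowed.
- [H2] makes the size of the noise follow that of $r$, as in a multiplicative model. It excludes additive Gaussian noise, for which $r_2=\infty$.
- Periodicity excludes boundary effects, which we do not study.

Put $\varepsilon=\log n/n$ and $\gamma_0=4/(d+4)$, and define
$$\psi_n=n^{-\gamma_0}+\varepsilon^{\gamma_*},\qquad 
\gamma_*=\begin{cases}\min\{2\alpha/d,\ 2/(d+1)\}&\text{if }\mathcal P=\mathcal P_\alpha\text{ and }\alpha<1,\\ 2\alpha/d&\text{otherwise.}\end{cases}$$
The positive constants $c,C$, and those implicit in $\asymp$, depend only on the fixed parameters.

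Let $U=r(T)/Y$ and $v=r_1^2/r_2$. Assumption [H2] and the Paley–Zygmund inequality give
$$E(U|T)=E(U^2|T)=v\in[B^{-1/2},1],\qquad E(U^4|T)\le Bv^4,\qquad P(U^2\ge v/2\,|\,T)\ge\frac1{4B}.\tag{2.1}$$
Consequently
$$\mathcal E(g)=\int v\,(g/r-1)^2f\asymp D(g):=\int(g/r-1)^2,\qquad \int|r|^{-\alpha'}\le C\quad(0\le\alpha'\le\alpha).\tag{2.2}$$

We begin with the lower bound. A predictor is any jointly measurable function of the sample and of $t$.

**Theorem 2.2.** *If $A\ge A_0(d,\alpha,B,L)$, then for all large $n$ and every predictor $\widehat g_n$,*
$$\sup_{P\in\mathcal P}P\big(\mathcal E(\widehat g_n)\ge c\,\psi_n\big)\ge\frac12 .$$

*Proof.* For a function $r$ that is nonzero almost everywhere, let $P_r$ be the law given by
$$T\text{ uniform},\qquad Y=r(T)/U,\qquad U=c_U\,\varsigma\,e^{\tau Z}.\tag{2.3}$$
Here $T,\varsigma,Z$ are independent, $Z$ is standard normal, and $\varsigma$ is a sign with $P(\varsigma=-1)=p_-<1/2$. Choose $c_U>0$ so that $EU=EU^2$. The relative regression function is then $r$.

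We have $r_4/r_1^4=e^{6\tau^2}(1-2p_-)^{-4}$, so [H2] holds for small $\tau>0$ and $p_-$. We take $p_->0$ in the construction with a sign change, and $p_-=0$ in the others, where all functions are nonnegative. In each case the Kullback–Leibler divergence satisfies
$$\mathrm{KL}(P_r,P_{r'})\le C\int\big(\log^2|r'/r|+\mathbb 1_{\{rr'<0\}}\big).\tag{2.4}$$
A common rescaling of the functions changes neither (2.4) nor $D$. To obtain [H3] and [H4] for large $A$, it thus suffices to bound their $C^2$ norms and $\int|r|^{-\alpha}$ uniformly.

The next lemma produces the logarithmic terms.

**Lemma 2.3.** *Let $Q_1,\dots,Q_M$ be disjoint cubes, and let $\Delta_j\subset Q_j$ have volume $\mu>0$. Let $r^0$ be bounded away from zero on each $\Delta_j$. For $\omega\in\Delta_j$, let $r^\omega$ be a modification of $r^0$ inside $Q_j$, depending measurably on $\omega$. Assume that:*

*(a) making at most one modification in each cube always gives a law in $\mathcal P$;*

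*(b) for each measurable $\mathcal A\subset\Delta_j$, we have $\int_{\mathcal A}(r^\omega)^{-2}=\infty$ for almost every $\omega\in\mathcal A$;*

*(c) $n\,\mathrm{KL}(P_{r^0},P_{r^\omega})\le(\log M)/200$ for all $\omega$.*

*If $M$ is large, every predictor satisfies $D(\widehat g_n)\ge M\mu/16$ with probability at least $1/2$ under one of the laws in (a).*

*Proof.* Modify each cube independently with probability $p=1/100$, using a uniform point $\omega_j\in\Delta_j$. Let $\Lambda_j(\omega)$ be the likelihood ratio of $P_{r^\omega}^{\otimes n}$ to $P_{r^0}^{\otimes n}$, and let $\bar\Lambda_j$ be its average over $\Delta_j$. Both depend only on the observations in $Q_j$.

The likelihood factorizes over the cubes, so their states are independent given the data. The posterior probability that $Q_j$ is modified at a point of $\mathcal A\subset\Delta_j$ equals
$$\frac{p\,\mu^{-1}\int_{\mathcal A}\Lambda_j}{1-p+p\bar\Lambda_j}.\tag{2.5}$$

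Call $\omega\in\Delta_j$ *exceptional* if $\Lambda_j(\omega)<M^{-1/2}$ or $\bar\Lambda_j>M^{1/4}$. Given that $Q_j$ is not modified, we have $E\bar\Lambda_j=1$ and $E(\log\Lambda_j(\omega))_+\le1$. By (c), this gives $E(\log\Lambda_j(\omega))_-\le1+(\log M)/200$. Markov's inequality shows that each $\omega$ is exceptional with probability at most
$$p+M^{-1/4}+\frac1{100}+\frac2{\log M}\le\frac1{32}.$$
Hence, with probability at least $3/4$, the exceptional set has volume at most $M\mu/8$. Suppose that this happens, and put
$$\mathcal A=\Big\{t\in\bigcup_j\Delta_j:\ |\widehat g_n(t)|\ge|r^0(t)|/2\Big\}.$$

Assume first that $|\mathcal A|<M\mu/2$. Outside an event of probability $o(1)$, at most $M/4$ cubes are modified. Then $(\widehat g_n/r-1)^2\ge1/4$ on a set of volume at least $M\mu/4$, so $D(\widehat g_n)\ge M\mu/16$.

Assume now that $|\mathcal A|\ge M\mu/2$. The probabilities (2.5) for the sets $\mathcal A\cap\Delta_j$ have sum at least $\frac38pM^{1/4}$. By posterior independence, some cube is modified at a point of $\mathcal A$ with posterior probability at least $1-\exp(-\frac38pM^{1/4})$. On that event (b) gives $D(\widehat g_n)=\infty$ almost surely.

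The required inequality therefore has probability at least $3/4-o(1)$ on average over the prior. □

We now give three constructions, writing the torus as $[-1/2,1/2)^d$. Fix a smooth $\chi$ with values in $[0,1]$, equal to $1$ on $[-1/4,1/4]^d$ and supported in $(-1/2,1/2)^d$. The constant $c_1$ will be small.

*Isolated zeros.* Suppose $\alpha\le2d/(d+4)$, since otherwise $\varepsilon^{2\alpha/d}=o(n^{-\gamma_0})$. In particular $\alpha<\min(2,d/2)$. Take $h^d=c_1\varepsilon$, $\ell=h^{2\alpha/d}$ and
$$r^0(t)=h^2+\big(1-\chi(t/\ell)\big)\sum_{i=1}^d\sin^2(\pi t_i).$$
The sum is $O(|t|^2)$ with gradient $O(|t|)$, so the $C^2$ norm of $r^0$ is bounded. Moreover,
$$\int(r^0)^{-\alpha}\le\ell^dh^{-2\alpha}+C\int|t|^{-2\alpha}\le C.$$

Place $M\asymp h^{2\alpha-d}$ disjoint cubes $Q_j$ of side $h$ in $[-\ell/4,\ell/4]^d$, and let $\Delta_j$ be the concentric cube of side $h/2$. With $\nu=\max(2,d/2)$, set
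$$\Psi(x)=1-\chi(2x)+\chi(2x)|x|^\nu,\qquad r^\omega(t)=h^2\Psi\big((t-\omega)/h\big)\quad(t\in Q_j).$$
The function $\Psi$ is $C^2$ and vanishes only at $0$. Since $\nu\alpha<d$, we have $\int_{Q_j}(r^\omega)^{-\alpha}\le Ch^{d-2\alpha}$, which gives (a).

Let $\omega$ be a density point of $\mathcal A$. Since $2\nu\ge d$, all small dyadic annuli around $\omega$ contribute at least a fixed amount to $\int_{\mathcal A}|t-\omega|^{-2\nu}dt$. This gives (b).

By (2.4), the divergence is at most $Ch^d\int\log^2\Psi\le Cc_1\varepsilon$. As $\log M\sim(1-2\alpha/d)\log n$, condition (c) holds for small $c_1$. Lemma 2.3 yields a bound of order $Mh^d\asymp\varepsilon^{2\alpha/d}$, with positive responses.

*A sign change.* Suppose $\mathcal P=\mathcal P_\alpha$ and $\alpha<1$. We may assume $d\ge2$, since $\varepsilon=o(n^{-4/5})$. Let $r^0(t)=\Phi(t_1)$, where $\Phi$ is smooth and periodic, has only simple zeros, and satisfies $\Phi(x)=x$ for $|x|\le1/4$.

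Take $h^{d+1}=c_1\varepsilon$ and $M\asymp h^{1-d}$ disjoint cubes $Q_j$ of side $h$, with centres $x_j$ on $\{t_1=0\}$. Put
$$\Delta_j=\{t:\ |t-x_j|_\infty\le h/4,\ h^2\le t_1\le2h^2\},\qquad r^\omega(t)=t_1-\omega_1\chi\big((t-x_j)/h\big)\quad(t\in Q_j).$$
The second derivatives are bounded, and $\partial_1r^\omega\ge1/2$ on $Q_j$ for small $h$. Integrating in $t_1$ and using $\alpha<1$ gives (a).

On $\Delta_j$ we have $r^\omega=t_1-\omega_1$. Let $m(x)$ be the measure of the section of $\mathcal A$ at $t_1=x$. For almost every $\omega\in\mathcal A$, the number $\omega_1$ is a Lebesgue point of $m$ with $m(\omega_1)>0$. Then $\int m(x)(x-\omega_1)^{-2}dx=\infty$, which is (b).

For $|t_1|\ge4h^2$, the integrand in (2.4) is at most $Ch^4/t_1^2$. For $|t_1|<4h^2$, it is at most
$$1+2\log^2|t_1/h^2|+2\log^2|r^\omega/h^2|,$$
and there $|r^\omega|\le6h^2$. Since $\partial_1r^\omega\ge1/2$, both parts have integral $O(h^2)$ in $t_1$. The divergence is thus at most $Ch^{d+1}$, and (c) holds for small $c_1$. Lemma 2.3 yields a bound of order $Mh^{d+1}\asymp\varepsilon^{2/(d+1)}$.

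*The classical term.* This is the usual argument [15, 16]. Take $h^{d+4}=c_1/n$ and $M\asymp h^{-d}$ disjoint cubes of side $h$ with centres $x_j$. Consider
$$r=1+h^2\sum_j\iota_j\,\chi\big((t-x_j)/h\big),\qquad\iota\in\{0,1\}^M.$$
The Varshamov–Gilbert lemma provides at least $2^{M/8}$ vectors $\iota$ at mutual Hamming distance at least $M/8$. The corresponding functions have squared $L^2$ distances at least $ch^4$, and their sample divergences are at most $Cnh^4\le Cc_1M$.

By Fano's inequality, every test among them has maximal error probability at least $1-8(Cc_1M+\log2)/(M\log2)\ge1/2$. Apply this to the nearest function to $\widehat g_n$ in $L^2$. Since $1\le r\le2$, we obtain a bound of order $h^4\asymp n^{-\gamma_0}$.

The largest of the applicable bounds has order $\psi_n$. □

We next show that the lower bound is attained, including its logarithms.

**Theorem 2.4.** *Fix a sufficiently large $\kappa$, depending only on $d,F,B,L$. For all $\alpha,A>0$ and all large $n$,*
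$$\sup_{P\in\mathcal P}P\big(\mathcal E(\widetilde r_n)>C\psi_n\big)\le2n^{-2}.$$
*In particular $\mathcal E(\widetilde r_n)=O_{a.co.}(\psi_n)$, uniformly over $\mathcal P$.*

*Proof.* For a dyadic cube $Q$ of side $h$, put
$$\rho=\max(|r|,h^2),\qquad\beta=h^2/\rho,\qquad J_Q=\int_Q\beta^2 .$$
We use three lemmas. The first bounds the error on one cube. The second counts the cubes that must be subdivided. The third removes the logarithm away from the zeros.

**Lemma 2.5.** *Each admissible $Q$ has a deterministic matrix $H\succeq\mathrm{Id}$ such that*
$$\int_Q\min\big(1,\phi^\top H^{-1}\phi/\rho^2\big)\le C\varepsilon\tag{2.6}$$
*and the following holds. On an event $\Omega_n$ of probability at least $1-n^{-2}$, we have $r(t)\in I(t)$ for all $t$, and for every admissible $Q$,*
$$W^2\le C\big(h^4+(1+J_Q/\varepsilon)\,\phi^\top H^{-1}\phi\big)\ \text{ on }Q,\qquad\sum_bG_b\succeq c(\log n)H,\tag{2.7}$$
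$$\int_Q(\widetilde r_n/r-1)^2\le C(\varepsilon+J_Q).\tag{2.8}$$

*Proof.* The constants in this proof do not depend on $\alpha$ or $A$. We have $24\log n\le m_h\le C\log n$, so each block has size $k\asymp1/\varepsilon$.

Let $\theta=(r(x_Q),h\nabla r(x_Q))$. Then $|\theta|\le C$, and $|r-\theta^\top\phi|\le Ch^2$ on $Q$. With $S=\max(|Y|,h^2)$, define
$$z=\mathbb 1_Q\,\phi/\rho,\qquad\sigma=\rho(T)/S,\qquad e=(Y-\theta^\top\phi(T))/S .$$
On $\{T\in Q\}$, the variable $\sigma$ lies between $1$ and $|U|$, and $|e|\le1+C\sigma$. We claim that on this event
$$E(\sigma^2|T)\ge c,\qquad E(\sigma^4+e^4|T)\le C,\qquad|E(\sigma e|T)|\le C\beta(T).\tag{2.9}$$
The first two bounds follow from (2.1), and they imply the third when $|r|\le h^2$. When $|r|>h^2$,
$$\sigma e=\operatorname{sign}(r)(U-U^2)\frac{Y^2}{S^2}+\sigma^2\,\frac{r-\theta^\top\phi}{|r|}.$$
The variable $U-U^2$ is conditionally centred, and $0\le1-Y^2/S^2\le\mathbb 1_{\{\beta|U|>1\}}\le\beta|U|$. The claim follows.

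We choose $H$ by a population version of the leverage reweighting of Cohen et al. [5]. For $\eta\in(0,1)$, consider the equation
$$H=\mathrm{Id}+\varepsilon^{-1}E(\zeta zz^\top),\qquad\zeta=\min(1,\eta/q),\qquad q=z^\top H^{-1}z .$$
Its right side maps the compact convex set $\{\mathrm{Id}\preceq H\preceq\mathrm{Id}+\varepsilon^{-1}Ezz^\top\}$ continuously into itself. Brouwer's theorem gives a solution. Multiplying by $H^{-1}$ and taking traces, we get
$$E\min(q,\eta)\le(d+1)\varepsilon.\tag{2.10}$$

Fix a block. We have $G_b=\mathrm{Id}+\sum\sigma_i^2z_iz_i^\top\succeq G':=\mathrm{Id}+\sum\zeta_i\sigma_i^2z_iz_i^\top$. By (2.9) and (2.10), with constants independent of $\eta$,
$$EG'\succeq cH,\qquad E\big\|H^{-1/2}(G'-EG')H^{-1/2}\big\|_{\mathrm{Frob}}^2\le Ck\,E\min(q,\eta)^2\le C\eta .$$
Fix $\eta$ so small that $G_b\succeq cH/2$ with probability at least $0.95$. Inequality (2.10) now gives (2.6).

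Write $\|x\|_G^2=x^\top Gx$, and split the sum in
$$V_b-G_b\theta=-\theta+\sum z_i\sigma_ie_i$$
into $\xi_1$, over the indices with $q_i>\eta$, and $\xi_0$, over the others. By Cauchy–Schwarz, $\|\xi_1\|^2_{G_b^{-1}}\le\sum e_i^2\mathbb 1_{\{q_i>\eta\}}$. The expectation of this sum is at most $CkP(q>\eta)\le C$.

For the other part, $E\|\xi_0-E\xi_0\|_{H^{-1}}^2\le CkE(q\mathbb 1_{\{q\le\eta\}})\le C$. For every vector $x$, (2.9) gives
$$(x^\top E\xi_0)^2\le Ck^2J_Q\,E\big((x^\top z)^2\mathbb 1_{\{q\le\eta\}}\big)\le C\,(J_Q/\varepsilon)\,x^\top Hx .$$
Thus $E\|\xi_0\|_{H^{-1}}^2\le C(1+J_Q/\varepsilon)$.

Finally, $N_b=\sum\mathbb 1_Q(T_i)\beta_i^2\sigma_i^2$ has mean $\asymp J_Q/\varepsilon$ and variance at most $CJ_Q/\varepsilon$. The inequalities of Markov and Chebyshev show that, with probability at least $3/4$,
$$G_b\succeq cH,\qquad1+N_b\asymp1+J_Q/\varepsilon,\qquad\|V_b-G_b\theta\|_{G_b^{-1}}^2\le C(1+N_b).$$
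Call such a block *good*. For large $\kappa$, a good block satisfies $|p_b-r|\le w_b$ throughout $Q$.

The blocks are independent. By Hoeffding's inequality, more than half of them are good except with probability $e^{-m_h/8}\le n^{-3}$. Let $\Omega_n$ be the event that this holds for all admissible cubes, of which there are at most $n$. Taking medians gives $r\in I$ and the first part of (2.7). Summing over the good blocks gives the second.

If $W\ge a$, then $\widetilde r_n=0$ and $|r|\le2W$. If $W<a$, then $|\widetilde r_n-r|\le W<|r|$. In both cases $|\widetilde r_n-r|\le\min(|r|,2W)$. Since $\beta=1$ where $|r|\le h^2$, it follows that on $Q$
$$(\widetilde r_n/r-1)^2\le C\beta^2+C(1+J_Q/\varepsilon)\min(1,q).$$
Integration and (2.6) give (2.8). □

Call a dyadic cube *heavy* if $J_Q>\varepsilon$. Such a cube has $h^d>\varepsilon$.

**Lemma 2.6.** *If $\gamma_*\le\gamma_0$, there are at most $C\varepsilon^{\gamma_*-1}$ heavy cubes. If $\gamma_*>\gamma_0$, at most $Cn^{1-\gamma_0-c}$ heavy cubes meet $\{|r|\le u\}$.*

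*Proof.* For a large constant $\Gamma$, call $Q$ *flat* if $\sup_Q|r|\le\Gamma(\inf_Q|r|+h^2)$, and *steep* otherwise.

If $Q$ is flat, then $J_Q\le4\Gamma^2h^{d+4}/r(t)^2$ for every $t\in Q$. If it is also heavy, then for $0\le\gamma\le\gamma_0$,
$$h^{-d}\le C\varepsilon^{-1}\min\big\{1,(\varepsilon|r(t)|^{-d/2})^{\gamma_0}\big\}\le C\varepsilon^{\gamma-1}|r(t)|^{-d\gamma/2}.$$
Sum the geometric series of the $h^{-d}$ over such cubes containing $t$, and integrate. For every measurable $\mathcal A$ this gives
$$\#\{\text{flat heavy }Q\subset\mathcal A\}\le C\varepsilon^{\gamma-1}\int_{\mathcal A}|r|^{-d\gamma/2},\qquad0\le\gamma\le\gamma_0.\tag{2.11}$$

Now let $Q$ be steep, and put $s=|\nabla r(x_Q)|$. The oscillation of $r$ on $Q$ is at most $C_1(sh+h^2)$. For $\Gamma\ge2C_1+2$, we deduce that
$$s\ge\Gamma h/(2C_1),\qquad\sup_Q|r|\le4C_1sh .$$
On the neighbourhood $|t-x_Q|_\infty\le s/(2dL)$, the gradient differs from $\nabla r(x_Q)$ by at most $s/(2\sqrt d)$. Hence some coordinate $i$ satisfies $|\partial_ir|\ge s/(2\sqrt d)$ throughout this neighbourhood.

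Moving from $x_Q$ along that coordinate, in either direction, changes $r$ by at least $cs^2$. For large $\Gamma$ this exceeds $|r(x_Q)|$. Thus $r$ has a zero with nonzero gradient, so it changes sign and $\int|r|^{-1}=\infty$. There are therefore no steep cubes when $\alpha\ge1$ or $Y>0$.

In the remaining case, attach to $Q$ the dyadic cube $R\supset Q$ whose side $\lambda$ lies in $(s/(4dL),s/(2dL)]$. It exists for large $\Gamma$. On $R$ we have
$$|\nabla r|\asymp|\partial_ir|\asymp\lambda,\qquad|r|\le C\lambda^2.$$
In particular, each point belongs to a bounded number of the distinct cubes $R$.

Integration along coordinate $i$ gives
$$J_Q\le Ch^{d-1}\lambda^{-1}\int_{\mathbb R}\min(1,h^4/y^2)\,dy\le Ch^{d+1}/\lambda.$$
If $Q$ is heavy, then $\lambda^d>\varepsilon$ and $1\le\lambda/h\le C(\lambda^d/\varepsilon)^{1/(d+1)}$.

The steep cubes of side $h$ attached to $R$ lie in $R\cap\{|r|\le C\lambda h\}$. This set has volume at most $C\lambda^{d-1}h$, so there are at most $C(\lambda/h)^{d-1}$ of them.

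Fix $\gamma\in(0,1)$ with $\gamma\le2/(d+1)$. Summing over $h$, we find at most $C(\lambda^d/\varepsilon)^{1-\gamma}$ heavy cubes attached to $R$. For $d=1$ the sum is logarithmic, and we use $\gamma<1$. Since $\lambda^{d-d\gamma}\le C\int_R|r|^{-d\gamma/2}$, bounded overlap gives
$$\#\{\text{steep heavy }Q\}\le C\varepsilon^{\gamma-1}\int|r|^{-d\gamma/2}.\tag{2.12}$$

If $\gamma_*\le\gamma_0$, take $\gamma=\gamma_*$ in (2.11), and in (2.12) if steep cubes exist. The first assertion follows from (2.2).

Suppose $\gamma_*>\gamma_0$. By (2.12), there are at most $Cn^{1-\gamma}$ steep heavy cubes, for a fixed $\gamma\in(\gamma_0,\min(1,\gamma_*))$. At most $Cu^{-d/2}=Cn^{(1-\gamma_0)/4}$ cubes have $h^2>u$. Every other flat cube meeting $\{|r|\le u\}$ is contained in $\{|r|\le2\Gamma u\}$. By (2.11) and (2.2), at most $C\varepsilon^{\gamma_0-1}u^{\alpha-d\gamma_0/2}$ of these are heavy. Since $\alpha>d\gamma_0/2$, the second assertion follows. □

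**Lemma 2.7.** *Let $\gamma_*>\gamma_0$. On $\Omega_n$, outside an event of probability at most $n^{-2}$,*
$$\int_{\{|r|>u\}}(\widetilde r_n/r-1)^2\le Cn^{-\gamma_0}.$$

*Proof.* Let $\mathcal F$ be the deterministic family of dyadic cubes containing a point $t$ such that
$$|r(t)|>u,\qquad\tfrac14\le h\,(n/r(t)^2)^{1/(d+4)}\le4 .$$
Their sides satisfy $cn^{-(d+5)/(d+4)^2}\le h\le Cu^2$. Hence they are admissible for large $n$, the ratio $h^d/\varepsilon$ tends to infinity uniformly, and the oscillation of $r$ on each of them is $o(u)$. On $Q\in\mathcal F$ we therefore have
$$\rho^2=r^2\asymp nh^{d+4},\qquad\beta^2\asymp(nh^d)^{-1},\qquad J_Q\asymp1/n.$$
Counting as in (2.11) gives $\#\mathcal F\le C\int(n/r^2)^{d/(d+4)}\le Cn^{1-\gamma_0}$.

For any unit vector $x$, the function $(x^\top\phi)^2$ is bounded on $Q$ and has average at least $1/12$. It thus exceeds $c$ on a fixed fraction of $Q$. Taking for $x$ a leading eigenvector of $H^{-1}$ in (2.6), we obtain
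$$h^d\min\big(1,\|H^{-1}\|/(nh^{d+4})\big)\le C\varepsilon .$$
Since $h^d/\varepsilon\to\infty$, this forces $\|H^{-1}\|\le Ch^4\log n$. By (2.7), on $\Omega_n$,
$$W^2\le Ch^4\log n\ \text{ on }Q,\qquad\Big\|\Big(\sum_bG_b\Big)^{-1}\Big\|\le Ch^4.\tag{2.13}$$
Every $t$ with $|r(t)|>u$ belongs to a cube of $\mathcal F$, so $W(t)=o(u)$. It follows that $W(t)<a(t)$, that $|r(t)|/2\le a(t)\le|r(t)|$, and that $Q(t)\in\mathcal F$.

Put $\Xi_Q=\sum_{h^{-d}<i\le n}z_i\sigma_ie_i$. Since $\sum_b(V_b-G_b\theta)=\Xi_Q-m_h\theta$, (2.13) gives $|\bar p_Q-r|\le C(h^2+h^4|\Xi_Q|)$ on $Q$. Projection onto $I(t)$ does not increase this error, and leaves an error of at most $W(t)$. Hence
$$\int_{\{|r|>u\}}(\widetilde r_n/r-1)^2\le\frac Cn\sum_{Q\in\mathcal F}(1+X_Q),\qquad X_Q=\min(\log n,\ h^4|\Xi_Q|^2).\tag{2.14}$$

By Chernoff's inequality, except with probability $n^{-3}$, every $Q\in\mathcal F$ contains $n_Q\le Cnh^d$ design points. Condition on such a design. By (2.9),
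$$E|\Xi_Q|^2\le C\,\frac{n_Q+n_Q^2/(nh^d)}{nh^{d+4}}\le Ch^{-4},$$
so $EX_Q\le C$. The $X_Q$ for cubes of a given side are conditionally independent. Since $e^x\le1+2x$ on $[0,1]$, their sum satisfies
$$E\exp\Big(\sum X_Q/\log n\Big)\le\exp\Big(2\sum EX_Q/\log n\Big).$$
This sum is therefore at most $2\sum EX_Q+3\log^2n$, except with probability $n^{-3}$. There are $O(\log n)$ sides, so (2.14) is at most $C(\#\mathcal F+\log^3n)/n\le Cn^{-\gamma_0}$. □

To finish, we use adaptive subdivision as in [2]. Start from the $O(u^{-d})$ largest admissible cubes, and split heavy cubes until none remains. Heavy cubes have volume greater than $\varepsilon$, so all the final cubes are admissible for large $n$.

On $\Omega_n$, each final cube contributes at most $C\varepsilon$ to $D(\widetilde r_n)$, by (2.8). Each is either an initial cube or one of the $2^d$ children of a heavy cube. The initial ones contribute at most $C\varepsilon u^{-d}=o(n^{-\gamma_0})$ in total.

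If $\gamma_*\le\gamma_0$, Lemma 2.6 gives $D(\widetilde r_n)\le C\psi_n$. If $\gamma_*>\gamma_0$, it bounds the contribution of $\{|r|\le u\}$ by $Cn^{-\gamma_0}$, and Lemma 2.7 bounds the rest. We conclude by (2.2). □

**Corollary 2.8.** *Let $d=1$ and $A\ge A_0$. Over both $\mathcal P_\alpha$ and $\mathcal P_\alpha^+$, the minimax rate of $\mathcal E$ is $(\log n/n)^{2\alpha}$ for $\alpha\le2/5$ and $n^{-4/5}$ for $\alpha>2/5$. This holds in probability and in the uniform almost complete sense.*

**Remark 2.9.** Compare this with $(\log n/n)^{4/5}$, the square of the rate in [11, Corollary 2.5]. For $\alpha<2/5$ no predictor attains it over the class. For $\alpha=2/5$ it is optimal, including the logarithm. For $\alpha>2/5$ the logarithm can be removed, and no further improvement in order is possible. The laws used in the lower bound have conditional inverse moments of all orders, and their $f,r_1,r_2$ are $C^2$ outside a closed null set.

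## 3. Study of examples

Table 1 lists the regimes of Theorems 2.2 and 2.4.

**Table 1.** Minimax rate over $\mathcal P_\alpha$, for $A\ge A_0$.

| Dimension | Inverse moment | Rate |
|---|---|---|
| $d=1$ | $\alpha\le2/5$ | $(\log n/n)^{2\alpha}$ |
| $d=1$ | $\alpha>2/5$ | $n^{-4/5}$ |
| $d\ge2$ | $\alpha\le d/(d+1)$ | $(\log n/n)^{2\alpha/d}$ |
| $d\ge2$ | $d/(d+1)<\alpha<1$ | $(\log n/n)^{2/(d+1)}$ |
| $d\ge4$ | $1\le\alpha\le2d/(d+4)$ | $(\log n/n)^{2\alpha/d}$ |
| $d\ge2$ | $\alpha\ge1$ and $\alpha>2d/(d+4)$ | $n^{-4/(d+4)}$ |

The exponent $2/(d+1)$ is the one known for estimating a $C^2$ edge in an image [10]. Here it arises for a smooth regression function, whose zero surface acts as the edge. For $d\ge3$ the minimax exponent jumps at $\alpha=1$, where [H4] begins to exclude simple zeros.

We now take $d=1$ and consider two instances of (2.3), with $p_-=0$.

- **(M1)** $r(t)=\sin2\pi t$, which has simple zeros. [H4] holds with some $A$ for every $\alpha<1$.
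- **(M2)** $r(t)=\cos^2\pi t$, which has a double zero. The response is positive, and [H4] holds with some $A$ for every $\alpha<1/2$.

In both models Theorem 2.4 gives $\mathcal E(\widetilde r_n)=O_{a.co.}(n^{-4/5})$. The kernel estimator behaves differently.

**Proposition 3.1.** *Let $K\ge0$ be continuous with $K(0)>0$, and let $\sum h_i=\infty$. In (M1) and (M2), almost surely, $\mathcal E(\widehat r_n^{\,l})=\infty$ for all large $n$, however (1.1) is defined where its denominator vanishes.*

*Proof.* Both functions vanish at $t_0=1/2$. By the second Borel–Cantelli lemma, some observation receives positive weight at $t_0$. From then on, (1.1) is continuous near $t_0$. Its numerator at $t_0$ is almost surely nonzero, because the conditional law of $1/Y$ has no atoms. Since $|r(t)|\le C|t-t_0|$, the integral $D(\widehat r_n^{\,l})$ diverges. □

The last example shows that almost complete convergence in Theorem 2.4 cannot in general be replaced by convergence in mean.

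**Proposition 3.2.** *If $\alpha<1$ and $A$ is large enough, then for every $n$ and every predictor,*
$$\sup_{P\in\mathcal P_\alpha}E\,\mathcal E(\widehat g_n)\ge B^{-1/2}.$$

*Proof.* Use (2.3) with $p_->0$ and $r^\omega(t)=c\sin2\pi(t_1-\omega)$, $\omega\in[0,1)$. These laws belong to $\mathcal P_\alpha$ and are mutually absolutely continuous.

If $\widehat g_n$ almost surely vanishes almost everywhere, then $\mathcal E(\widehat g_n)=v\ge B^{-1/2}$.

Otherwise, with positive probability under a fixed one of these laws, $|\widehat g_n|$ is bounded away from zero on a set of positive volume. The Lebesgue point argument in the proof of Theorem 2.2 then gives $\int(\widehat g_n/r^\omega-1)^2=\infty$ for a set of $\omega$ of positive measure. By Fubini's theorem and mutual absolute continuity, there is an $\omega$ for which this event has positive probability under $P_{r^\omega}$. The expected error is then infinite. □

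## 4. Conclusion

Under [H1]–[H4] with $A$ large enough, the best rate of relative prediction is determined by smoothness, by the volume on which $r$ is small, and by sign changes. The last two can make prediction polynomially slower than Stone's rate for every method. The recursive predictor built from (1.2) attains the optimal order in each regime and needs no knowledge of $\alpha$. Other orders of smoothness and domains with boundary are not treated here.

## References

1. Amiri, A. (2010). Rates of almost sure convergence of families of recursive kernel estimators. Ann. ISUP, 54(3), 3–24.
2. Birman, M. Sh. & Solomjak, M. Z. (1967). Piecewise-polynomial approximations of functions of the classes $W_p^\alpha$. Math. USSR-Sb., 2, 295–317.
3. Bouhadjera, F. & Ould Saïd, E. (2022). Strong consistency of the local linear relative regression estimator for censored data. Opuscula Math., 42, 805–832.
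4. Chichignoud, M. (2012). Minimax and minimax adaptive estimation in multiplicative regression: locally Bayesian approach. Probab. Theory Related Fields, 153, 543–586.
5. Cohen, M. B., Lee, Y. T., Musco, C., Musco, C., Peng, R. & Sidford, A. (2015). Uniform sampling for matrix approximation. Proc. ITCS. arXiv:1408.5099.
6. Demongeot, J., Hamie, A., Laksaci, A. & Rachdi, M. (2016). Relative-error prediction in nonparametric functional statistics: theory and practice. J. Multivariate Anal., 146, 261–268.
7. de Myttenaere, A., Golden, B., Le Grand, B. & Rossi, F. (2016). Mean absolute percentage error for regression models. Neurocomputing, 192, 38–48.
8. Goldenshluger, A. & Nemirovski, A. (1997). On spatially adaptive estimation of nonparametric regression. Math. Methods Statist., 6, 135–170.
9. Jones, M. C., Park, H., Shin, K., Vines, S. & Jeong, S. (2008). Relative error prediction via kernel regression smoothers. J. Statist. Plann. Inference, 138, 2887–2898.
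10. Korostelev, A. P. & Tsybakov, A. B. (1993). Minimax Theory of Image Reconstruction. Springer, New York.
11. Lessak, R., Mezhoud, K. A. & Mohdeb, Z. (2025). Study of recursive relative regression predictor. Gulf J. Math., 20, 391–404.
12. Nemirovsky, A. S. & Yudin, D. B. (1983). Problem Complexity and Method Efficiency in Optimization. Wiley, New York.
13. Park, H. & Stefanski, L. A. (1998). Relative-error prediction. Statist. Probab. Lett., 40, 227–236.
14. Patschkowski, T. & Rohde, A. (2016). Adaptation to lowest density regions with application to support recovery. Ann. Statist., 44, 255–287.
15. Stone, C. J. (1982). Optimal global rates of convergence for nonparametric regression. Ann. Statist., 10, 1040–1053.
16. Tsybakov, A. B. (2009). Introduction to Nonparametric Estimation. Springer, New York.
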